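# Laplace's method and BIC model selection for rough regression criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the marginal likelihood of a linear regression criterion whose loss may have cusps or jumps, or be nowhere differentiable. The data are i.i.d., with $d$ bounded regressors and a positive, moderately smooth conditional density. The risk has a unique, interior, non-degenerate minimizer. Let $\omega$ be the second-order $L^2$ modulus of smoothness of the loss. Suppose that $\omega$ has a power index $H>0$, with an additional local condition on the loss if $H\le1/2$. We prove that the BIC penalty is $2d\log(1/\rho_n)+O_P(1)$, where $n(\rho_n^2+\omega(\rho_n)^2)=1$. Within this family, Schwarz's penalty $d\log n$ is therefore correct if and only if the loss satisfies Zygmund's condition $\omega(r)=O(r)$. For every continuous loss of the form considered with $\omega(r)=o(r)$, Laplace's formula holds with its classical constant and variable selection is consistent. Consistency fails when $\omega(r)\asymp r$. When $H<1$ and the Fisher information is bounded, BIC and the exact Bayes rule both select the full model with probability tending to one.

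**Keywords:** Laplace's method; BIC criterion; Non-differentiable likelihood; Zygmund class; Cube root asymptotics; Model selection

## 1 Introduction

Take i.i.d. observations $Z_i=(W_i,X_i,Y_i)\in\{-1,1\}\times\mathbb R^d\times\mathbb R$, a loss $\ell$, and the criterion
$$L_n(\theta)=\sum_{i=1}^nW_i\,\ell(Y_i-X_i'\theta),\qquad L_n^*=\inf_{\theta\in\Theta}L_n(\theta).$$
In regression $W_i=1$, and the sign is only there to cover classification. When $e^{-L_n}$ is used as a likelihood with a prior density $\varpi$, Bayesian model selection ranks models by
$$F_n=-2\log\int_\Theta e^{-L_n}\varpi\,d\theta=2L_n^*-2\log I_n,\qquad I_n=\int_\Theta e^{-(L_n-L_n^*)}\varpi\,d\theta .\tag{1.1}$$
For a smooth loss, Laplace's method evaluates $I_n$ (see [9], and [13] under misspecification). It leads to the formula of Schwarz [17]:
$$F_n=2L_n^*+d\log n+O_P(1).\tag{1.2}$$

Bardet [1] asked whether (1.2) survives when the likelihood is not differentiable, and found that it does for $\ell(y)=|y|$. For this loss, $L_n$ still has a quadratic expansion on the $n^{-1/2}$-neighbourhood of the risk minimizer $\theta^*$. The general results for non-smooth, possibly misspecified criteria rest on such an expansion: see [4], [11] and the recent Laplace formula of Nava and Sigrist [16]. Rougher likelihoods are understood when the data really have the singularity of the model. See [6] for densities with cusps or jumps, and [5] for a BIC in jump regression. In all these cases the integral and the estimator fluctuate on a common scale, so one local limit theorem gives the answer.

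This is no longer so when a rough loss is applied to data with a regular density. With the 0–1 loss, for instance, the estimator moves on the scale $n^{-1/3}$ [10]. On that scale the fluctuations of $L_n$ diverge, and the limit process does not determine the order of $I_n$. Quasi-posteriors for such criteria are studied in [8], and a BIC-type approximation for a tempered criterion is given in [7]. To evaluate (1.1) itself, one needs the microscopic shape of $L_n$ at its own global minimum.

Our aim is to answer Bardet's question over the whole range of roughness. The answer depends only on the second-order $L^2$ modulus $\omega$ of the loss. Under the assumptions of Section 2.1, the penalty is
$$2d\log(1/\rho_n),\qquad\text{where}\quad n\big(\rho_n^2+\omega(\rho_n)^2\big)=1 .$$
The table shows the main regimes, under the hypotheses of Theorems 1–3.

| Modulus | Examples | Penalty | Selection when some regressor is useless |
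|---|---|---|---|
| $\omega(r)=o(r)$ | $\lvert y\rvert^q$ with $\frac12<q\le1$; quantile loss | $d\log n$ | consistent |
| $\omega(r)\asymp r$ | $\lvert y\rvert^{1/2}$; a Weierstrass function | $d\log n$ | inconsistent |
| $\omega(r)\asymp r^H$, $H<1$ | $\lvert y\rvert^{q}$ with $0<q<\frac12$; 0–1 loss | $(d/H)\log n$ | the full model is chosen |

To our knowledge, the general formula and the threshold are new. Differentiability turns out to be the wrong notion: (1.2) holds for some nowhere differentiable losses, and fails for $|y|^{1/3}$, which is smooth except at one point.

Section 2 contains the assumptions and the Laplace formula. Section 3 draws the consequences for BIC, and Section 4 gives the proofs.

## 2 A Laplace formula for rough criteria

### 2.1 Notation and assumptions

The dimension $d$ is fixed, $\Theta$ is a closed cube centred at $0$, and $\varpi$ is a continuous positive probability density on $\Theta$. The law of $Z=(W,X,Y)$ is denoted by $P$.

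All losses have the form $\ell=\ell_0+\psi$. Here $\ell_0$ is $C^3$ with bounded derivatives of orders 1, 2 and 3. The function $\psi$ is bounded, Borel, compactly supported and not a.e. zero. Set
$$\omega(r)=\sup_{|s|\le r}\big\|\psi(\cdot+s)-2\psi+\psi(\cdot-s)\big\|_{L^2(\mathbb R)} .$$
One always has $\omega(r)\ge cr^2$ for $r\le1$, so the order of $\omega$ does not depend on the decomposition of $\ell$. Let $\rho_n>0$ solve $n(\rho_n^2+\omega(\rho_n)^2)=1$.

A positive function $\varphi$ *has index* $H$ if for every $\varepsilon>0$ there is $C$ such that
$$C^{-1}(r/s)^{H-\varepsilon}\le\varphi(r)/\varphi(s)\le C(r/s)^{H+\varepsilon}\qquad(0<s\le r\le1).$$
This holds whenever $\varphi$ is comparable to a regularly varying function of index $H$.

**Class Z** (Zygmund): *$\ell$ is continuous and $\omega(r)=O(r)$ as $r\to0$.*

**Class Z₀**: *$\ell$ is continuous and $\omega(r)=o(r)$.*

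**Class PI($H$)** (power index, $H>0$): *$\omega$ has index $H$, and*

1. *if $H>1/2$, $\ell$ is continuous;*
2. *if $H\le1/2$, either $|\psi(y+s)-\psi(y)|\le C\omega(|s|)$ for all $y,s$, or $\psi$ has bounded variation and $\omega(r)\asymp r^{1/2}$.*

We call the last alternative the *jump case*, since it covers every $\psi$ of bounded variation with a jump. For $H>1/2$ a continuous version of $\ell$ always exists, so condition 1 only fixes the version.

**Assumption D.** *$X$ is bounded and $E[XX']$ is positive definite. Given $(W,X)$, the variable $Y$ has a density $g(\cdot\mid W,X)$. On each compact interval, uniformly in $(W,X)$, this density is bounded above and away from zero, and is absolutely continuous with a bounded derivative of bounded variation.*

**Assumption R.** *The risk $R(\theta)=E[W(\ell(Y-X'\theta)-\ell(Y))]$ has a unique minimizer $\theta^*$ on $\Theta$, and $\theta^*$ is interior.*

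**Assumption R⁺.** *Assumption R holds, and $R$ has a positive definite Hessian $A$ at $\theta^*$.*

Assumption D allows Gaussian, Laplace or Cauchy noise, as well as heteroscedasticity. It requires neither a moment of $Y$ nor a true linear model.

### 2.2 The criterion near its minimum

Let $S_n(\delta)=\{\theta\in\Theta:L_n(\theta)\le L_n^*+\delta\}$, and let $D_n(\delta)$ be its diameter. For rough losses, the fluctuations of $L_n$ confine this set without any help from the curvature of $R$.

**Proposition 1.** *Assume D and R. Let $\ell$ belong to PI($H$), with $\omega(r)/r\to\infty$. Then for every $a>1/H$,*
$$\sup_{\delta\ge1}\frac{D_n(\delta)}{\rho_n\,\delta^{a}}=O_P(1).$$

Shrinkage of the set of almost minimizers over general Donsker classes was proved in [3]. Here we need its exact scale, with no logarithmic loss. A related Gaussian problem, fractional Brownian motion seen from its maximum, is treated in [15].

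In Class Z the curvature takes over. The expansion must then be centred at a random point, because $L_n$ need not have a tight expansion at $\theta^*$.

**Proposition 2.** *Assume D and R⁺, and let $\ell$ belong to Z. There are random points $\tilde\theta_n\to\theta^*$ in probability, random functions $q_n$ and bounded numbers $\alpha_n$ such that*
$$L_n(\tilde\theta_n+v/\sqrt n)-L_n(\tilde\theta_n)=q_n(v)+O_P(\alpha_n)(1+|v|)^{3/2},\tag{2.1}$$
*uniformly over the $v$ with $\tilde\theta_n+v/\sqrt n\in\Theta$. Moreover:*

- *for some $c>0$, with probability tending to one, $q_n(v)\ge c|v|^2-1$ for all these $v$;*
- *$q_n(v)=\frac12v'Av+o_P(1)(1+|v|^2)$, uniformly in $|v|\le\log n$;*
- *$\alpha_n\to0$ if $\ell$ belongs to Z₀.*

### 2.3 Laplace's method

**Theorem 1.** *Assume D and R⁺, and let $\ell$ belong to Z or to some PI($H$). Then*
$$\log I_n=d\log\rho_n+O_P(1).\tag{2.2}$$
*If $\omega(r)/r\to\infty$, Assumption R suffices in place of R⁺. If $\ell$ belongs to Z₀, then*
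$$I_n=\varpi(\theta^*)\Big(\frac{2\pi}n\Big)^{d/2}(\det A)^{-1/2}\,\big(1+o_P(1)\big).\tag{2.3}$$

**Remark 1.** For least absolute values with independent noise of density $f_\varepsilon$ and median zero, $A=2f_\varepsilon(0)E[XX']$. Then (2.3) has the constant of [1, Proposition 1] but not its random factor $e^{-B_n}$, in agreement with [16]. That factor should be deleted. It comes from [1, Lemma 1], where a sum is replaced by its mean on the scale $n^{-1/2}$, although its fluctuations there are as large as its mean. The first-order BIC formula of [1] is unaffected.

## 3 BIC for rough criteria

**Theorem 2.** *Assume D and R⁺, and let $\ell$ belong to some PI($H$). Then*
$$F_n=2L_n^*+2d\log(1/\rho_n)+O_P(1),$$
*and Schwarz's formula (1.2) holds if and only if $\omega(r)=O(r)$. Assumption R suffices if $\omega(r)/r\to\infty$.*

**Examples.**

1. For $\ell(y)=|y|^q$ with $0<q\le1$, scaling gives $\omega(r)\asymp r^{q+1/2}$. The penalty is $d\log n$ for $q\ge1/2$, and $\frac{2d}{1+2q}\log n$ for $q<1/2$.
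2. Let $\ell(y)=\mathbf 1_{y\le0}$, with $W=-1$ for label 1 and $W=1$ for label 0. Up to a constant, $L_n$ counts the errors of the classifier $\mathbf 1\{X'\theta\ge Y\}$. This is the maximum score criterion [14], and its penalty is $2d\log n$.
3. Let $\psi(y)=\chi(y)\sum_{j\ge1}c_j\cos(2^jy)$, with $\chi$ a smooth cutoff (see [20] for these series).
   - For $c_j=2^{-jH}$ with $0<H\le1$, the penalty is $(d/H)\log n$. At $H=1$ it is Schwarz's, although the series is nowhere differentiable.
   - For $c_j=2^{-j}j^{\gamma}$ with $\gamma>0$, it is $d\log n+2\gamma d\log\log n$.
   - For $c_j=2^{-j}j^{-1/2}$, the series is almost nowhere differentiable, yet (2.3) holds.

We turn to the selection of regressors. For $m\subset\{1,\dots,d\}$, let $\Theta_m=\{\theta\in\Theta:\theta_j=0\text{ for }j\notin m\}$. Give it a continuous positive prior density, or the point mass if $m=\emptyset$. Let $F_n(m)$ be the corresponding quantity (1.1), and put
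$$BIC(m)=2\inf_{\Theta_m}L_n+2|m|\log(1/\rho_n),\qquad m^*=\{j:\theta_j^*\ne0\}.$$

**Theorem 3.** *Assume D, and let $\hat m$ minimize either $F_n(m)$ or $BIC(m)$.*

*(a) If R⁺ holds and $\ell$ belongs to Z₀, then $\mathbb P(\hat m=m^*)\to1$.*

*(b) If R⁺ holds, $\ell$ is continuous, $\omega(r)\asymp r$ and $|m^*|<d$, then $\liminf\mathbb P(\hat m\ne m^*)>0$.*

*(c) If R holds, $\ell$ belongs to PI($H$) with $H<1$, and $\int g'^2/g$ is bounded uniformly in $(W,X)$, then $\mathbb P(\hat m=\{1,\dots,d\})\to1$.*

So the validity of Schwarz's formula and the consistency of his rule separate at $\omega(r)\asymp r$.

**Remark 2.** The necessity of Zygmund's condition is proved only within the classes PI($H$), whereas its sufficiency needs no index. Unlike [1], we do not treat dependent noise, unbounded regressors or an unknown scale.

## 4 Proofs

### 4.1 Conventions and estimates on the loss

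After rescaling, $|X|\le1$. We write $L,S,D,\rho$ for $L_n,S_n,D_n,\rho_n$. The positive constants $c,C$ do not depend on $n$. All suprema below are universally measurable, and almost minimizers are chosen measurably. The functions $f_\theta(z)=w(\ell(y-x'\theta)-\ell(y))$ are uniformly bounded for $\theta$ in a bounded set.

For $H>1$, PI($H$) is contained in Z. If $\ell\notin$ Z, put $\bar\omega=\omega$. If $\ell\in$ Z, put $H=1$ and
$$\bar\omega(t)=t\sup_{0<r\le1}\frac{\omega(r)/r}{1+|\log(r/t)|}.$$
In both cases $\omega\le\bar\omega$ on $(0,1]$, and $\bar\omega$ has index $H\in(0,1]$. Moreover $\bar\omega(t)=O(t)$ in Class Z, and $\bar\omega(t)=o(t)$ in Class Z₀.

Set $\alpha_n=\sqrt n\,\bar\omega(\rho)$. This sequence is bounded, and it tends to $0$ in Class Z₀. For large $n$ we have $n^{-C}\le\rho\le n^{-1/2}$. We split the integers into two sets.

- $n$ is *rough* if $\ell\notin$ Z and $\omega(\rho)\ge\rho$. Then $\alpha_n^2\ge1/2$.
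- $n$ is *regular* otherwise. Then $\rho\asymp n^{-1/2}$.

If $\omega(r)/r\to\infty$, and in particular if $H<1$, all large $n$ are rough. We prove Proposition 1 along the rough integers and Proposition 2 along the regular ones, for every loss allowed in Theorem 1.

Write $\Delta_s\varphi=\varphi(\cdot+s)-\varphi$ and
$$\mathrm{osc}_t\varphi(y)=\sup_{|u|\le t}|\Delta_u\varphi(y)|,\qquad \mathrm{aff}_t\varphi(y)=\inf_{p\text{ affine}}\ \sup_{|u|\le t}|\varphi(y+u)-p(u)|.$$
These are local moduli in the sense of [18]. Let $\mu(d\zeta)=|\hat\psi(\zeta)|^2d\zeta/2\pi$. Plancherel's identity, averaged over $s\in[0,r]$ for the lower bound, gives
$$\omega(r)^2\asymp\int\min(1,r|\zeta|)^4\,\mu(d\zeta).\tag{4.1}$$

**Lemma 1.** *The following hold for $t>0$, $s$ and $\theta$ in bounded sets.*

*(i) $E[\mathrm{osc}_t\ell(Y-X'\theta)^4]\le C\bar\omega(t)^2$.*

*(ii) Outside the jump case, there is $\eta_0\in(0,H)$ such that $|\Delta_s\ell|\le C|s|^{\eta_0}$. For $0<\eta\le\eta_0$ and every compact interval $J$,*
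$$\|\mathrm{osc}_t\Delta_s\ell\|_{L^2(J)}\le C\bar\omega(t)(|s|/t)^\eta,\qquad\|\mathrm{aff}_t\ell\|_{L^2(J)}\le C\bar\omega(t).$$

*(iii) If $\omega$ has an index in $(0,1]$, there is $b_0>1$ such that $\mu([1/(b_0r),b_0/r])\ge c\,\omega(r)^2$ for small $r$.*

*Proof.* We have $\mathrm{osc}_t\ell_0\le Ct$, $\mathrm{osc}_t\Delta_s\ell_0\le Ct|s|$ and $\mathrm{aff}_t\ell_0\le Ct^2$. So in (i) and (ii) only $\psi$ needs attention.

In the jump case $\|\mathrm{osc}_t\psi\|_1\le Ct$, which gives (i). In the other case with $H\le1/2$, (i) and (ii) follow from $\mathrm{aff}_t\psi\le\mathrm{osc}_t\psi\le C\omega(t)$ and $\mathrm{osc}_t\Delta_s\psi\le C\omega(\min(|s|,t))$.

Let $H>1/2$ and $0<\eta_0<H-1/2$. Suppose that $\varphi$ has spectrum in $[-1/r,1/r]$. Then $\|\varphi^{(j)}\|_2\le r^{-j}\|\varphi\|_2$, $\|\varphi\|_\infty\le r^{-1/2}\|\varphi\|_2$ and $\|\Delta_s\varphi\|_2\le2(|s|/r)^\eta\|\varphi\|_2$. On an interval of length $2t$ we have $\sup\varphi^2\le\int(\varphi^2/2t+2|\varphi\varphi'|)$. Together with Taylor's formula this gives
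$$\|\mathrm{osc}_t\varphi\|_2\le C\min\big((t/r)^{1/2},t/r\big)\|\varphi\|_2,\qquad\|\mathrm{aff}_t\varphi\|_2\le C\min\big((t/r)^{1/2},(t/r)^2\big)\|\varphi\|_2 .$$
Split $\psi=\sum_r\psi_r$ over dyadic frequency bands, with $r=1,\frac12,\frac14,\dots$ and $\psi_r$ of spectrum in $[-1/r,1/r]$. By (4.1), $\|\psi_r\|_2\le C\bar\omega(r)$, so the series converges uniformly. Summing the bounds over $r$ gives (ii), since $1/2+\eta_0<H\le1$.

The same bounds give $\|\mathrm{osc}_t\psi\|_2\le Ct^{H'}$ for $1/2<H'<H$. Hence $\|\mathrm{osc}_t\psi\|_4^4\le Ct^{2\eta_0+2H'}\le C\bar\omega(t)^2$ for $H'$ close to $H$. This proves (i).

For (iii), the frequencies with $|\zeta|>b_0/r$ or $|\zeta|<1/(b_0r)$ contribute to (4.1) at most
$$C\omega(r/b_0)^2+Cb_0^{-4}\omega(b_0r)^2\le Cb_0^{-c}\omega(r)^2 .$$
Take $b_0$ large and use the symmetry of $\mu$. ∎

By (i), $R$ is continuous and the $f_\theta$ satisfy the uniform law of large numbers on compact sets. Under Assumption R it follows that
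$$\sup_{\theta\in S(\delta_n)}|\theta-\theta^*|=o_P(1)\quad\text{whenever }0<\delta_n=o(n).\tag{4.2}$$

### 4.2 Two maximal inequalities

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $\nu$. Let $\varphi_\theta$, $\theta\in\Theta\cap B(\theta_0,t)$, be functions bounded by $C_0$, with $\varphi_{\theta_0}=0$. Suppose that $\sigma\ge1$, $\gamma>0$, and*
$$N\nu\Big[\sup_{|\theta-\theta_1|\le s}|\varphi_\theta-\varphi_{\theta_1}|^2\Big]\le\sigma^2(s/t)^\gamma\quad\text{for all }\theta_1\text{ and all }s\le t .$$
*Then $\mathbb P\big(\sup_\theta|\sum_i(\varphi_\theta(Z_i)-\nu\varphi_\theta)|>\sigma z\big)\le Ce^{-cz}$, with constants depending only on $d,\gamma,C_0$.*

*Proof.* The class is covered by $(C/\varepsilon)^{2d/\gamma}$ brackets of $L^2(\nu)$-size $\varepsilon\sigma/\sqrt N$. By [19, Lemma 3.4.2], the supremum has mean at most $C(\sigma+C_0)$. Talagrand's inequality [2] gives the tail. ∎

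The second inequality allows a random centre. For $0<\eta<1$ and a function $T$ on $\Theta$, define
$$[T]_{\theta^\circ,t}=\sup_{\theta\ne\theta'}\frac{|T(\theta)-T(\theta')|}{(|\theta-\theta'|/t)^{\eta/2}\,\big(1+(|\theta-\theta^\circ|+|\theta'-\theta^\circ|)/t\big)^{\eta}} .$$

**Lemma 3.** *Let $\gamma_1,\dots,\gamma_n$ be i.i.d. continuous random functions on $\Theta$, real or vector valued. Let these functions and a point $\theta^\circ\in\Theta$ be measurable for a $\sigma$-field $\mathcal G$. Put $T=\sum\epsilon_i\gamma_i$, where the $\epsilon_i$ are i.i.d. fair signs independent of $\mathcal G$. Fix $c_1>0$ and write $\|V\|_*=\sqrt n\|V\|_{L^2}+n^{c_1}\|V\|_{L^\infty}$.*

*If $n^{-C}\le t\le1$ and $\|\gamma_1(\theta)-\gamma_1(\theta')\|_*\le\sigma(|\theta-\theta'|/t)^\eta$ for all $\theta,\theta'$, then $E[T]_{\theta^\circ,t}\le C\sigma$. If also $\|\gamma_1(\theta)\|_*\le\sigma$ for all $\theta$, then $E|T(\theta^\circ)|^2\le C\sigma^2$.*

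*Proof.* Let $\theta,\theta'$ be neighbours in the dyadic grid of $\Theta$ of mesh $s$. By Bernstein's inequality,
$$\sum_i|\gamma_i(\theta)-\gamma_i(\theta')|^2\le C\sigma^2(s/t)^{2\eta}\big(1+\log_+(t/s)\big),\tag{4.3}$$
except with probability $\exp\{-cn^{2c_1}(1+\log_+(t/s))\}$. There are $O(s^{-d})$ such pairs. So all the exceptional events together have probability $O(1/n)$. On their union we use $[T]_{\theta^\circ,t}\le n\sigma$.

Outside that union, chaining along the grids extends (4.3) to all pairs, with $s=|\theta-\theta'|$. Consider the pairs in $B(\theta^\circ,2^jt)$ at distance at most $2^lt$, where $j\ge0$ and $l\le j+1$. By Dudley's bound for sub-Gaussian processes [19, Corollary 2.2.8], the supremum of $|T(\theta)-T(\theta')|$ over these pairs has conditional mean at most $C\sigma2^{l\eta}(1+j+|l|)$. Multiply by $2^{-l\eta/2-j\eta}$ and sum over $j$ and $l$. This proves the first claim.

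For the second, apply Bernstein's inequality on a grid of mesh of order $t$, and use (4.3). We get $\sup_\theta\sum_i|\gamma_i(\theta)|^2\le C\sigma^2$ outside an event of probability $O(1/n)$. On that event the sum is at most $n\sigma^2$. ∎

### 4.3 Proof of Proposition 1

Here $n$ is rough, and we may assume $1/H<a<2/H$. The starting idea is the classical proof that a Gaussian process has a unique maximizer: tilt the process and use convexity of the maximum [10, Lemma 2.6]. We make it quantitative and apply it at every scale. The tilts have bounded amplitude but oscillate fast enough to separate nearby points.

**Lemma 4.** *There are $r_0\in(0,1]$ and $c_0>0$ with the following property. For $r\le r_0$, $\Lambda\ge1$ and $\theta_0\in\Theta$, there exist real functions $u_1,\dots,u_{2d}$ with*
$$Pu_j=0,\qquad\|u_j\|_{L^2(P)}\le C\Lambda^{d+1}/\omega(r),\qquad\|u_j\|_\infty\le C\Lambda^{d+1}/\omega(r)^2 .$$
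*The functions $h_j(\theta)=P[u_j(f_\theta-f_{\theta_0})]$ satisfy $|h_j|\le3$ on $\Theta$. Moreover, $\max_j|h_j(\theta)-h_j(\theta')|\ge c_0$ whenever $\theta,\theta'\in\Theta\cap B(\theta_0,\Lambda r)$ and $r\le|\theta-\theta'|\le2^ar$.*

*Proof.* We may assume $\Lambda r\le\operatorname{diam}\Theta$. Let $\varepsilon$ be a small constant. By Lemma 1(iii), $\mu([c/r,2^{-a}/r])\ge c\,\omega(r)^2$. So there is $\xi$ in this interval such that
$$m_0:=\int\hat{\mathsf k}\,d\mu\ge\frac{c\,\varepsilon\,\omega(r)^2}{\Lambda},\qquad\text{where }\hat{\mathsf k}(\zeta)=\Big(1-\frac{\Lambda r|\zeta-\xi|}{\varepsilon}\Big)_+ .$$
The function $\mathsf k$ is a modulated Fejér kernel, so $\|\mathsf k\|_1=1$. Let $\chi$ be a fixed smooth cutoff, equal to $1$ within distance $\operatorname{diam}\Theta$ of the support of $\psi$. Put $u_0=\chi\cdot(\psi*\mathsf k)/m_0$. Then $\|u_0\|_\infty\le C/m_0$, $\|u_0\|_2\le m_0^{-1/2}$, and
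$$\int u_0(y)\psi(y-s)\,dy=\frac1{m_0}\int e^{i\zeta s}\,\hat{\mathsf k}(\zeta)\,\mu(d\zeta)\qquad(|s|\le\operatorname{diam}\Theta).\tag{4.4}$$
The spectrum of $\psi*\mathsf k$ lies above $c/r$. So if $\varphi,\varphi',\varphi''$ are bounded by a constant,
$$\Big|\int u_0\varphi\Big|\le Cm_0^{-1/2}r^2\le C_\varepsilon\,r^{3/2}/\omega(r)=o(1)\qquad(r\to0).\tag{4.5}$$

Choose small fixed balls around $d$ linearly independent points of the support of $X$. By the pigeonhole principle, the $j$-th ball contains a set $\mathcal X_j$ of diameter at most $\varepsilon/\Lambda$, included in that support, with $P(X\in\mathcal X_j)\ge c(\varepsilon/\Lambda)^d$. Pick $x_j\in\mathcal X_j$. Then $\max_j|x_j'v|\ge c|v|$ for all $v$, with $c$ independent of $\varepsilon$. Consider the complex functions
$$\frac{w\,\mathbf 1\{x\in\mathcal X_j\}\,u_0(y-x'\theta_0)}{P(X\in\mathcal X_j)\,g(y\mid w,x)},\qquad j=1,\dots,d,$$
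and subtract their means, which are $o(1)$ by (4.5). The centred functions satisfy the required norm bounds. By (4.4) and (4.5), their $h$-functions equal
$$E\Big[\frac1{m_0}\int e^{i\zeta X'(\theta-\theta_0)}\,\hat{\mathsf k}\,d\mu\ \Big|\ X\in\mathcal X_j\Big]-1+o(1).$$
This has modulus at most $3$ for small $r$. On $B(\theta_0,\Lambda r)$ it is within $2\varepsilon+o(1)$ of $e^{i\xi x_j'(\theta-\theta_0)}-1$. For the pairs in the statement, $\max_j|\xi x_j'(\theta-\theta')|\in[c,1]$. Choose $\varepsilon$ small, then $r_0$ small, and take real and imaginary parts. ∎

*Proof of Proposition 1.* Put $b=1/a\in(H/2,H)$ and fix $H'\in(H,2b)$. Choose $\kappa>0$ so small that $\kappa'=\kappa+(d+1)a\kappa$ satisfies $1+2\kappa'<aH$ and $\kappa'+2a\kappa\le1/2$. For $\delta$ a power of $2$, define
$$\mathcal B_\delta=\big\{D(\delta)>\rho\delta^a,\ \text{and }D(\delta')\le\rho\delta'^a\text{ for all powers of two }\delta'>\delta\big\}.$$
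We shall show that, for $\delta$ larger than a constant,
$$\mathbb P(\mathcal B_\delta)\le C\delta^{-\kappa}\quad\text{if }\rho\delta^a\le r_0 .\tag{4.6}$$

This is enough. With probability tending to one, $D(\delta)\le\rho\delta^a$ for all $\delta$ with $\rho\delta^a>r_0$. Indeed, this is trivial if $\rho\delta^a\ge\operatorname{diam}\Theta$. Otherwise $\delta\le C\rho^{-b}\le C/\omega(\rho)\le C\sqrt n$, and (4.2) applies. Now consider the largest power of two that violates $D(\delta)\le\rho\delta^a$. By (4.6), the probability of a violation at some power of two $\delta\ge\delta_0$ is at most $C\delta_0^{-\kappa}+o(1)$. Since $D$ is monotone, the proposition follows.

**Step 1: localization.** Put $\delta_1=\delta^{1+\kappa}$, $r=\rho\delta^a$ and $t=\rho\delta_1^a$. Let $\mathcal N$ be a maximal $t$-separated subset of $\Theta$. For $\theta_0\in\mathcal N$, set $\Phi(\theta)=(|\theta-\theta_0|/\rho)^b$. Let $\mathcal C(\gamma,z)$ be the set of bounded functions $F$ on $\Theta$ with
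$$F-\inf F\ge\gamma\Phi-z\delta_1 .$$
Along a minimizing sequence of such an $F$ we have $\gamma\Phi\le z\delta_1+o(1)$. This gives two facts.

- **(C1)** If $F\in\mathcal C(\gamma,z)$ and $|U|\le z\delta_1+\gamma\Phi/2$, then $F+U\in\mathcal C(\gamma/2,4z)$.
- **(C2)** If $\gamma\ge1/8$ and $z\ge1$, a given $F$ belongs to $\mathcal C(\gamma,z)$ for at most $Cz^{ad}$ centres $\theta_0\in\mathcal N$.

On $\mathcal B_\delta$, choose $\theta_0\in\mathcal N$ within distance $t$ of a point of $S(\delta)$. Every $\theta$ lies in $S(\delta')$ for some power of two $\delta'$ with $2\delta\le\delta'\le2(L(\theta)-L^*)+2\delta$. As $b<1$, we get $\Phi(\theta)\le\delta'+\delta_1$. Hence $L\in\mathcal C(\frac12,2)$ and $S(\delta)\subset B(\theta_0,6^at)$. In addition, $S(\delta)$ contains two points whose distance lies in $(r,2^ar]$.

Apply Lemma 4 with $\Lambda=6^a\delta^{a\kappa}$. Then $\mathcal B_\delta$ is contained in the union, over $\theta_0\in\mathcal N$ and $j\le2d$, of the events
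$$\mathcal E=\big\{L\in\mathcal C(\tfrac12,2),\ \text{and }h_j(\theta')-h_j(\theta)\ge c_0\text{ for some }\theta,\theta'\in S(\delta)\big\}.$$
Fix $j$ and write $h=h_j$. We must bound $\sum_{\theta_0}\mathbb P(\mathcal E)$.

**Step 2: change of measure.** Put $u=\delta_1u_j/n$, and let $\beta=C\delta^{1+\kappa'}/(n\omega(r))$, with $C$ chosen so that $\|u\|_{L^2(P)}\le\beta$. Since $n$ is rough, $\sqrt n\,\omega(r)\ge c\delta^{1+2\kappa'}$. Therefore
$$n\beta^2\le C\delta^{-2\kappa'},\qquad\|u\|_\infty\le C/\delta .$$
For $|s|\le1$, let $\mathbb P_s$ be the law of an i.i.d. sample from $(1+su)P$. If $\sum u(Z_i)^2\le1$, then
$$\prod(1+su(Z_i))+\prod(1-su(Z_i))\ge2\prod(1-u(Z_i)^2)^{1/2}\ge2/e .$$
Consequently
$$\mathbb P(\mathcal E)\le2\int_{-1}^1\mathbb P_s(\mathcal E)\,ds+nE\big[u(Z_1)^2\mathbf 1_{\mathcal E}\big].\tag{4.7}$$
On $\mathcal E$, the criterion computed without $Z_1$ belongs to $\mathcal C(\frac14,8)$, by (C1). That criterion is independent of $Z_1$. By (C2), the last term of (4.7) therefore sums over $\theta_0$ to at most $Cn\beta^2\le C\delta^{-\kappa}$.

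**Step 3: coupling the tilted samples.** Let $v=|u|+\beta\le1$ and $p=Pv\in[\beta,2\beta]$. Write
$$(1+su)P=(1-v)P+p\,\nu_s,\qquad\nu_s=(v+su)P/p .$$
Call an observation *marked* if it is drawn from the second component, and let $N$ be the number of marks. Let $\mathcal F$ be generated by the marks and the unmarked observations. Their joint law does not depend on $s$. Given $\mathcal F$, the marked observations are i.i.d. with law $\nu_s$.

With $\varphi_\theta=f_\theta-f_{\theta_0}$, we have
$$L-L(\theta_0)=M+s\tau h+U,\qquad\tau=\frac{\delta_1N}{np},\qquad U(\theta)=\sum_{i\text{ marked}}\big(\varphi_\theta(Z_i)-\nu_s\varphi_\theta\big).$$
Here $M(\theta)=\sum_{i\text{ unmarked}}\varphi_\theta(Z_i)+N\nu_0\varphi_\theta$ is $\mathcal F$-measurable and free of $s$.

Let $\Gamma=\{np/2\le N\le2np\}$. We have $np\ge c\delta r^{-H/2}$ and $|\mathcal N|\le Cr^{-d}$. Hence $\sum_{\theta_0}\mathbb P(\Gamma^c)\le\sum_{\theta_0}2e^{-np/8}\le C/\delta$.

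On $\Gamma$, the Cauchy–Schwarz inequality and Lemma 1(i) give, for $l\ge0$ and $r'\le2^lt$,
$$N\nu_s\Big[\sup_{|\theta-\theta_1|\le r'}|\varphi_\theta-\varphi_{\theta_1}|^2\Big]\le Cn\beta\,\omega(r')\le C\delta^{1+\kappa'}\Big(\frac{2^lt}r\Big)^{H'}\Big(\frac{r'}{2^lt}\Big)^{H/2}.$$
So Lemma 2 applies on $B(\theta_0,2^lt)$ with $\sigma=C\delta^{3/4}2^{lH'/2}$. Define $\|U\|=\sup_\Theta(|U|-\delta^{-\kappa}\Phi)$, and note that $\delta^{-\kappa}\Phi(\theta)=\delta(|\theta-\theta_0|/t)^b$. Since $H'/2<b$, summing over dyadic shells gives, on $\Gamma$ and for $z\ge1$,
$$\mathbb P_s(\|U\|>z\delta\mid\mathcal F)\le C\sum_{l\ge0}\exp\big(-c\delta^{1/4}(z+2^{lb})2^{-lH'/2}\big)\le C\delta^{-1}z^{-ad-1}.\tag{4.8}$$

**Step 4: summing over the centres.** Define the $\mathcal F$-measurable event $\Omega_z=\Gamma\cap\{M\in\mathcal C(\frac14,28z)\}$. We may assume $\delta^{-\kappa}\le1/8$. On $\Gamma$ we have $|s\tau h|\le6\delta_1$, so (C1) gives
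$$\mathcal E\cap\Gamma\cap\{\|U\|\le z\delta\}\subset\Omega_z .$$
Conversely, when $s=0$, the event $\Omega_z\cap\{\|U\|\le\delta\}$ implies $L\in\mathcal C(\frac18,112z)$. By (4.8) and (C2),
$$\sum_{\theta_0}\mathbb P(\Omega_z)\le2\sum_{\theta_0}\mathbb P\big(L\in\mathcal C(\tfrac18,112z)\big)\le Cz^{ad}.\tag{4.9}$$
This bound does not involve $|\mathcal N|$, which is why no logarithm is lost. Now split according to $z\delta<\|U\|\le2z\delta$ for $z=1,2,4,\dots$. From (4.8) and (4.9), uniformly in $s$,
$$\sum_{\theta_0}\mathbb P_s(\mathcal E\cap\Gamma\cap\{\|U\|>\delta\})\le C/\delta .$$

**Step 5: concavity.** Work on $\mathcal E\cap\Gamma\cap\{\|U\|\le\delta\}$. By (C1), $M+s\tau h\in\mathcal C(\frac14,8)$. Its infimum is therefore approached inside $\{\Phi\le33\delta_1\}$. This set contains $S(\delta)$, and $|U|\le34\delta$ on it. So every point of $S(\delta)$ minimizes $M+s\tau h$ up to $69\delta$.

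The $\mathcal F$-measurable function $\Psi(s)=\inf_\Theta(M+s\tau h)$, $s\in\mathbb R$, is concave and $3\tau$-Lipschitz. Let $s_0=280\delta/(c_0\tau)$. Bound $\Psi(s+s_0)$ and $\Psi(s-s_0)$ using, respectively, the points $\theta$ and $\theta'$ in the definition of $\mathcal E$. This gives
$$2\Psi(s)-\Psi(s+s_0)-\Psi(s-s_0)\ge c_0\tau s_0-138\delta\ge140\delta .$$
By concavity, the left side is nonnegative for every real $s$, and its integral over $\mathbb R$ is at most $6\tau s_0^2$. The set of $s$ at which it is at least $140\delta$ thus has measure at most $C\delta/\tau\le C\delta^{-\kappa}$. By Fubini's theorem,
$$\int_{-1}^1\mathbb P_s(\mathcal E\cap\Gamma\cap\{\|U\|\le\delta\})\,ds\le C\delta^{-\kappa}\,\mathbb P(\Omega_1).$$
Sum over $\theta_0$ using (4.9), and insert the bounds of Steps 2–5 in (4.7). This proves (4.6). ∎

### 4.4 A decomposition across scales

Exclude the jump case, and fix $\eta=\min(\eta_0,H/8)$. Put $t_k=2^{-k}$, $\lambda_k=t_k/\rho$ and $\sigma_k=\sqrt n\,\bar\omega(t_k)$. Let $K$ be the integer with $1\le\lambda_K<2$.

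We reveal the responses one binary digit at a time, as in the dyadic scheme of [12]. Let $J$ be a compact interval whose interior contains $\operatorname{supp}\psi+x'\theta$ for all $|x|\le1$ and $\theta\in\Theta$. Cut $J$ into $2^k$ intervals of equal $g(\cdot\mid W_i,X_i)$-mass. Their lengths are of order $t_k$. If $Y_i\in J$, let $J_{ik}$ be the one containing $Y_i$.

Let $\mathcal G_k$ be generated by all the $(W_i,X_i)$, by the $Y_i$ outside $J$, and by the intervals $J_{ik}$ of the other responses. Define
$$M_k=E[L\mid\mathcal G_k],\qquad G_k=M_{k+1}-M_k,\qquad V_k=L-M_k .$$
Thus $L=M_0+\sum_{k<K}G_k+V_K$.

**Lemma 5.** *(i) $M_0$ is a sum of $n$ i.i.d. $C^2$ functions. Their gradients and Hessians are uniformly bounded, and their Hessians are uniformly $\eta_0$-Hölder.*

*(ii) For $k\le K$, let $\theta_k\in\Theta$ be $\mathcal G_k$-measurable. Then $G_k$ is $C^1$, $E[\nabla G_k(\theta_k)\mid\mathcal G_k]=0$ and $t_k^2E|\nabla G_k(\theta_k)|^2\le C\sigma_k^2$. For every $\varepsilon>0$, uniformly in $k\le K$,*
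$$[V_k]_{\theta_k,t_k}+t_k[\nabla G_k]_{\theta_k,t_k}\le O_P(\alpha_n)\,\lambda_k^{H+\varepsilon}.\tag{4.10}$$

*Proof.* (i) The terms with $Y_i\notin J$ involve only $\ell_0$. For the others, the second derivative of $s\mapsto\int\psi(y-s)g(y)dy$ is $\int\psi(y-s)\,dg'(y)$. It is bounded and $\eta_0$-Hölder, because $g'$ has bounded variation on $J$.

(ii) We have $G_k=\sum_i\epsilon_i\gamma_i$, where the sign $\epsilon_i$ tells which half of $J_{ik}$, by mass, contains $Y_i$. Given $\mathcal G_k$, these signs are independent and fair. Here
$$\gamma_i(\theta)=W_i\int\ell(y-X_i'\theta)\,\phi_i(y)\,dy,$$
where $\phi_i=\pm g/\int_{J_{ik}}g$ on the two halves and $\phi_i=0$ elsewhere. If $Y_i\notin J$, set $\gamma_i=0$ and use an auxiliary sign.

The measure $d\phi_i$ has total variation at most $C/t_k$. It annihilates affine functions, since $\int\phi_i=0$. Moreover $\nabla\gamma_i(\theta)=W_iX_i\int\ell(y-X_i'\theta)\,d\phi_i(y)$. With $s=X_i'(\theta-\theta')$, it follows that
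$$t_k|\nabla\gamma_i(\theta)|\le C\,\mathrm{aff}_{Ct_k}\ell(Y_i-X_i'\theta),\qquad t_k|\nabla\gamma_i(\theta)-\nabla\gamma_i(\theta')|\le C\,\mathrm{osc}_{Ct_k}\Delta_s\ell(Y_i-X_i'\theta).$$
Lemma 1(ii) now gives the $L^2$ bounds required by Lemma 3 for the functions $t_k\nabla\gamma_i$, with $\sigma=C\sigma_k$.

In sup norm, the two right sides are at most $Ct_k^{\eta_0}$ and $Ct_k^{\eta_0}(|s|/t_k)^\eta$. For rough and regular $n$ alike, $\alpha_n\ge c\rho^{\eta_0/2}$. Since $\eta_0<H$,
$$t_k^{\eta_0}/\sigma_k\le C\rho^{\eta_0}/\alpha_n\le Cn^{-\eta_0/4}.$$
So Lemma 3 applies. It gives the variance bound and $t_kE[\nabla G_k]_{\theta_k,t_k}\le C\sigma_k$.

For $V_k$, let $Y_i^\sharp$ be a conditionally independent copy of $Y_i$ given $\mathcal G_k$. By conditional symmetrization, it suffices to bound the sum, with random signs, of the functions $W_i(\ell(Y_i-X_i'\theta)-\ell(Y_i^\sharp-X_i'\theta))$. They vanish if $Y_i\notin J$, and their increments are bounded by $\mathrm{osc}_{Ct_k}\Delta_s\ell(Y_i-X_i'\theta)$. Lemma 3 gives $E[V_k]_{\theta_k,t_k}\le C\sigma_k$.

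Finally, $\sigma_k\le C\alpha_n\lambda_k^{H+\varepsilon/2}$ and $\sum_{k\le K}\lambda_k^{-\varepsilon/2}\le C$. Markov's inequality yields (4.10). ∎

### 4.5 Proof of Proposition 2

Here $n$ is regular, so we may take $H=1$. Fix $\varepsilon>0$ with $(1-\varepsilon)(1+\eta_0)>1$ and $\varepsilon<(1-\varepsilon)\eta/2$. We locate the minimum by one Newton step per scale:
$$\theta_0=\theta^*-(nA)^{-1}\nabla M_0(\theta^*),\qquad\theta_{k+1}=\theta_k-(nA)^{-1}\nabla G_k(\theta_k),\qquad\tilde\theta=\theta_K .$$
If $\theta_k\notin\Theta$, the gradient is evaluated at its projection on $\Theta$. Each $\theta_k$ is $\mathcal G_k$-measurable. By Lemma 5, $(\theta_k)$ is a martingale, $E|\theta_0-\theta^*|^2\le C\rho^2$, and
$$E|\theta_{k+1}-\theta_k|^2\le C\rho^2\big(\bar\omega(t_k)/t_k\big)^2\le C\rho^2\lambda_k^{\varepsilon}.\tag{4.11}$$
Hence $\max_k|\theta_k-\theta^*|=O_P(\rho^{1-\varepsilon})$, and with probability tending to one no projection is used. Also $|\tilde\theta-\theta_k|\le O_P(1)\rho\lambda_k^\varepsilon$, uniformly in $k$.

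Put $Q(\theta)=M_0(\theta)+\theta'\sum_{k<K}\nabla G_k(\theta_k)$. By the construction and Lemma 5(i),
$$\nabla Q(\tilde\theta)=\nabla M_0(\tilde\theta)-\nabla M_0(\theta^*)-nA(\tilde\theta-\theta^*)=O_P\big(n\rho^{(1-\varepsilon)(1+\eta_0)}\big)=o_P(\sqrt n).$$
The function $(Q-Q(\theta^*))/n$ converges in probability to $R-R(\theta^*)$, uniformly on $\Theta$ and together with its Hessian. Use Taylor's formula near $\theta^*$, and uniqueness of the minimizer away from $\theta^*$. This shows that $q_n(v)=Q(\tilde\theta+v/\sqrt n)-Q(\tilde\theta)$ has the stated properties.

It remains to bound the increments of
$$L(\theta)-Q(\theta)=\sum_{k<K}\big(G_k(\theta)-\theta'\nabla G_k(\theta_k)\big)+V_K(\theta).$$
For $\theta=\tilde\theta+v/\sqrt n\in\Theta$ we have $|\theta-\theta_k|/t_k\le O_P(1)(1+|v|)\lambda_k^{\varepsilon-1}$. By (4.10),
$$\rho\,|\nabla G_k(\theta)-\nabla G_k(\theta_k)|\le O_P(\alpha_n)(1+|v|)^{2\eta}\,\lambda_k^{\varepsilon-(1-\varepsilon)\eta/2}.$$
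The powers of $\lambda_k$ have a bounded sum over $k<K$. Likewise $|V_K(\theta)-V_K(\tilde\theta)|\le O_P(\alpha_n)(1+|v|)^{2\eta}$. Integrating the gradient along the segment from $\tilde\theta$ to $\theta$ gives (2.1), because $2\eta\le1/2$. ∎

### 4.6 Proofs of Theorems 1 and 2

It suffices to prove (2.2) separately along the regular and the rough integers.

**Regular $n$.** By (2.1), $L(\tilde\theta)-L^*=O_P(1)$. The substitution $\theta=\tilde\theta+v/\sqrt n$ then gives $I_n=n^{-d/2}e^{O_P(1)}$. In Class Z₀ we have $\alpha_n\to0$, so $L(\tilde\theta)-L^*=o_P(1)$. The integrand then converges in probability, locally uniformly, to $\varpi(\theta^*)e^{-v'Av/2}$. With probability tending to one it is dominated by $Ce^{-c|v|^2}$. This proves (2.3).

**Rough $n$, upper bound.** By Proposition 1,
$$I_n=\int_0^\infty e^{-\delta}\Big(\int_{S(\delta)}\varpi\Big)d\delta\le O_P(\rho^d)\int_0^\infty e^{-\delta}(1+\delta)^{ad}d\delta=O_P(\rho^d).$$

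**Rough $n$, lower bound.** Choose $\hat\theta\in S(1)$. By (4.2), $B(\hat\theta,\rho)\subset\Theta$ with probability tending to one. It is enough to prove
$$\sup_{|v|\le\rho}L(\hat\theta+v)-L^*=O_P(1).\tag{4.12}$$

In the jump case $\rho\asymp1/n$. Let $\hat\theta_{(i)}$ minimize, up to $1$, the criterion computed without $Z_i$. It is independent of $Z_i$ and lies in $S(C)$. On the event $\{D(C)\le z\rho\}$, the left side of (4.12) is at most
$$1+2\sum_i\mathrm{osc}_{(z+1)\rho}\,\ell\big(Y_i-X_i'\hat\theta_{(i)}\big).$$
This variable has mean at most $1+Cn(z+1)\rho\le C(z+1)$. Proposition 1 now gives (4.12).

Outside the jump case, let $\theta_k$ be a $\mathcal G_k$-measurable minimizer of $M_k$, and put $y_k=|\hat\theta-\theta_k|/t_k$. By (4.10),
$$L(\theta_k)-L^*\le1+|V_k(\theta_k)-V_k(\hat\theta)|\le O_P(1)\,\lambda_k^{H+\varepsilon}(1+y_k)^{2\eta}.$$
Apply Proposition 1 with $a=(1+\varepsilon)/H$ and $\varepsilon<1$. Since $2\eta a\le1/2$, it gives
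$$\lambda_ky_k\le O_P(1)\,\lambda_k^{a(H+\varepsilon)}(1+y_k)^{1/2}.$$
Choose $\varepsilon<\eta/4$ so small that $a(H+\varepsilon)\le9/8$. Then $1+y_k\le O_P(1)\lambda_k^{1/4}$, uniformly in $k\le K$. So $\hat\theta$ is close enough to every $\theta_k$ for (4.10) to be used at $\hat\theta$. For $|v|\le\rho$ we obtain
$$|G_k(\hat\theta+v)+G_k(\hat\theta-v)-2G_k(\hat\theta)|\le O_P(1)\,\lambda_k^{H+\varepsilon-1-\eta/2+\eta/4}.$$
The exponent is negative, so the sum over $k<K$ is $O_P(1)$. The same second difference is $O_P(1)$ for $V_K$, by (4.10). For $M_0$ it is at most $Cn\rho^2\le C$. Thus
$$L(\hat\theta+v)+L(\hat\theta-v)-2L^*=O_P(1)$$
uniformly in $|v|\le\rho$. Since $L(\hat\theta-v)\ge L^*$, (4.12) follows. Theorem 1 is proved.

The expansion in Theorem 2 follows from (1.1) and (2.2). It agrees with (1.2) exactly when $\log(n\rho_n^2)=-\log(1+\omega(\rho_n)^2/\rho_n^2)$ is bounded. Since $\omega$ is monotone and $\rho_{n+1}\asymp\rho_n$, this is equivalent to $\omega(r)=O(r)$. ∎

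### 4.7 Proof of Theorem 3

(a) If $m\not\supset m^*$, then $\inf_{\Theta_m}L-L^*\ge cn$ with probability tending to one, so $m$ is not selected.

If $m\supset m^*$, the submodel inherits D and R⁺. By Theorem 1, both criteria equal $2\inf_{\Theta_m}L+|m|\log n+O_P(1)$. By (4.11) and the orthogonality of martingale increments,
$$nE|\tilde\theta-\theta^*|^2\le C+C\sum_{k<K}\big(\bar\omega(t_k)/t_k\big)^2.\tag{4.13}$$
In Class Z₀ this is $o(\log n)$. Then (2.1) gives $0\le\inf_{\Theta_m}L-L^*\le L(\theta^*)-L^*=o_P(\log n)$. The penalty therefore decides in favour of $m^*$.

For (b) and (c), note that both criteria are at least $2\inf_{\Theta_m}L$ for every $m$. For the full model they are at most $2L^*+C\log n$ with probability tending to one. So it suffices to bound $\inf_{\Theta_m}L-L^*$ from below. Let $e_j$ denote the $j$-th basis vector.

(b) Take $j\notin m^*$ and $v_n=(\log n/n)^{1/2}A^{-1}e_j$. Let $T_n$ be $L(\theta^*+v_n)-L(\theta^*)$ minus its mean. The right side of (4.13) is now $O(\log n)$. Applying (2.1) at $\theta^*$ and at $\theta^*+v_n$ gives
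$$T_n=-\sqrt{n\log n}\;e_j'\tilde\theta+o_P(\log n).$$
By Lemma 1(iii), for $|s|\le|v_n|$,
$$\|\Delta_s\psi\|_2^2\ge cs^2\int_{|\zeta|\le1/|v_n|}\zeta^2\,d\mu\ge cs^2\log n .$$
Under Assumption D this yields $\operatorname{Var}T_n\ge c\log^2n$. The summands of $T_n$ are bounded, so $T_n$ is asymptotically normal after standardization, by Lindeberg's theorem. Hence $\liminf\mathbb P(n(e_j'\tilde\theta)^2>z\log n)>0$ for every $z$. Finally, (2.1) gives $\inf_{\Theta_{m^*}}L-L^*\ge cn(e_j'\tilde\theta)^2-O_P(1)$. Taking $z$ large proves (b).

(c) Put $\delta_n=\log^2n$ and $s_n=(\rho/\sqrt n)^{1/2}$. Since $H<1$, we have $\sqrt n\rho\le n^{-c}$ for large $n$. So $\sqrt ns_n\to0$, and $D(\delta_n)=o_P(s_n)$ by Proposition 1.

Fix $j$. Replacing each $Y_i$ by $Y_i+sX_i'e_j$ turns $L(\theta)$ into $L(\theta-se_j)$. Let $\mathcal H_s$ be the event that the set of $\delta_n$-almost minimizers on $\Theta$ of this shifted criterion meets the hyperplane $\{\theta_j=0\}$. The Fisher information is bounded, so the Hellinger distance between the two sample laws is at most $C\sqrt ns$. Thus $\mathbb P(\mathcal H_s)=\mathbb P(\mathcal H_0)+o(1)$, uniformly in $0\le s\le s_n$.

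By continuity of $R$, the point $\theta^*$ is still the unique minimizer on a slightly larger cube, and (4.2) holds there. So, with probability tending to one, the shifted set equals $S(\delta_n)+se_j$ for all $s\le s_n$. It then meets the hyperplane only for a set of $s$ of measure at most $D(\delta_n)$. Averaging over $s\in[0,s_n]$ gives $\mathbb P(\mathcal H_0)\to0$.

Hence, with probability tending to one, $\inf_{\Theta_m}L-L^*\ge\log^2n$ for every proper submodel $m$. ∎
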